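# Exploration Policy Transfer at the Optimal Rate: Sim-to-Real RL Without a Low-Rank Real World

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that is too inaccurate to supply a good policy may still supply a good way of collecting data. Wagenmaker et al. (2024) proved this for a linear simulator and a low-rank real environment. With dimension $d$, $A$ actions, horizon $H$ and simulator reachability $\lambda$, they tolerate a total-variation gap of $\lambda/(64dHA^3)$ and use $\widetilde O(d^2H^{16}/\epsilon^8)$ real episodes. We show that, with the same oracles, $\widetilde O(dAH^5/\epsilon^2)$ episodes suffice, which is optimal in $d$, $A$ and $\epsilon$ up to logarithms. The gap may be of order $\min\{\lambda/H,\sqrt\lambda/A\}$, and the real dynamics may have any rank. For non-adaptive transfer at this rate, we prove that the exponent of $A$ in this condition is exact, and that $\lambda/H$ is the true threshold up to logarithms when $1/\lambda\le A\le H$. Finally, replanning in the simulator during each real episode gives the same rate under a condition that does not involve reachability.

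## 1 Introduction

Real interaction is usually the scarce resource in reinforcement learning (RL), and simulators are the usual substitute for it. If simulated and real transitions differ by at most $\eta$ in total variation, a policy that is optimal in simulation loses at most $2H^2\eta$ when deployed. Higher accuracy requires real data, and collecting the right data is an exploration problem.

Wagenmaker et al. (2024), henceforth [W24], proposed solving this exploration problem in the simulator. Their learner computes policies that cover the simulator's feature space, runs them in the real environment followed by random actions, and applies least-squares regression to the data. Its sample complexity is polynomial, whereas random exploration and direct policy transfer can both need exponentially many episodes. The guarantee has rate $\epsilon^{-8}$, however, and requires a very small gap and exactly low-rank real dynamics. [W24] ask whether their condition on the gap is necessary, and whether simulator resets would help. Which of these restrictions are inherent in exploration transfer?

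We show that most of them are not. The reason is that the real transition from any state-action pair is dominated by a reweighting of the transitions that the explorer samples, apart from a remainder of mass $O(\eta/\sqrt\lambda)$. One more random action covers the remainder at the cost of a factor $A$. When $A\eta/\sqrt\lambda$ is small, this step is a contraction. Iterating it gives a coverage bound with no additive error, and hence the rate $\epsilon^{-2}$.

| | Real dynamics | Tolerated gap $\eta$ | Real episodes |
|---|---|---|---|
| [W24, Theorem 1] | rank $d$ | $\lambda/(64dHA^3)$ | $\widetilde O(d^2H^{16}/\epsilon^8)$ |
| Theorem 1 | any rank | $\min\{\lambda/(8H),\ \sqrt\lambda/(20A)\}$ | $\widetilde O(dAH^5/\epsilon^2)$ |
| Theorem 2 (replanning) | any rank | $1/(1000d^2AH^3)$ | $\widetilde O(dAH^5/\epsilon^2)$ |

We complement these guarantees with lower bounds that hold even if the learner knows the simulator exactly and the real dynamics are low-rank.

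## 2 Related Work

**Provable Transfer in RL.** The closest work is [W24], whose Theorem 1 is the best guarantee we know of in this setting. We keep their model, their oracles, and their scheme of a designed roll-in followed by random actions. The observation that long runs of poorly covered steps are geometrically unlikely is also theirs. They truncate such runs at logarithmic length and measure coverage in the real features. Our argument needs neither truncation nor real features. For tabular problems, Feng et al. (2019) and Qu et al. (2024) show that an approximate model need not reduce the worst-case cost of high accuracy. Proposition 3 is a simple bound of that kind.

**Low-Rank MDPs and Oracles.** Low-rank MDPs can be learned without a simulator, given adaptive exploration and other oracles (Agarwal et al., 2020; Mhammedi et al., 2023). Huang and Cheng (2026) obtain the near-minimax rate $\widetilde O(dAH^4/\epsilon^2)$ from a realizable model class and a maximum-likelihood oracle. Our bound has one more factor of $H$. It uses a single batch of data and $H$ value regressions, and it does not need exact low rank. Golowich et al. (2024) and Rohatgi and Foster (2025) give evidence that regression oracles alone do not suffice for exploration.

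**Experiment Design and Offline RL.** Zhang and Zanette (2023) design a fixed exploration policy for a tabular MDP from offline data. Our design routine combines classical optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970), used in linear MDPs by Wagenmaker and Jamieson (2022), with matrix multiplicative weights (Arora and Kale, 2007). We extrapolate misspecification through design weights as Lattimore et al. (2020) do, combined with the one-step-back argument of Agarwal et al. (2020). Our analysis of fitted $Q$-iteration is standard (Chen and Jiang, 2019; Xie and Jiang, 2020). The replanning algorithm uses barycentric spanners (Awerbuch and Kleinberg, 2008) in a noise-tolerant form similar to that of Mhammedi et al. (2023).

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|x\|_G^2=x^\top Gx$ and $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$. All sets and functions are measurable.

**Markov Decision Processes.** The episodic MDPs $\mathcal M^{\sf sim}$ and $\mathcal M^{\sf real}$ share a state space $\mathcal S$, an action set $\mathcal A$ of size $A$, a horizon $H$, an initial state $s_1$, and known rewards $r_h\in[0,1]$. Their kernels are $P_h^{\sf s}$ and $P_h^{\sf r}$. We write $z_h=(s_h,a_h)$ and $P_hf(z)=\int f\,{\rm d}P_h(\cdot\mid z)$.

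Policies may be randomized and may depend on the history of the current episode, so a mixture of policies is a policy. Expectations under $\pi$ are written $\mathbb E^{{\sf s},\pi}$ and $\mathbb E^{{\sf r},\pi}$. The real expected return of $\pi$ is $V^\pi$, and $V^\star=\sup_\pi V^\pi$.

**Assumption 1.** For some unknown $\eta>0$ and all $z,h$, we have $\|P_h^{\sf r}(\cdot\mid z)-P_h^{\sf s}(\cdot\mid z)\|_{\rm TV}\le\eta$.

**Function Approximation.** Only the simulator has to be linear.

**Assumption 2.** $P_h^{\sf s}(\cdot\mid z)=\langle\phi(z),\mu_h(\cdot)\rangle$, where $\phi(z)\in\mathbb R^d$ is known, $\mu_h$ is unknown, $\|\phi(z)\|_2\le1$ and $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$.

Let $\Lambda^{\sf s}_{\pi,h}=\mathbb E^{{\sf s},\pi}[\phi(z_h)\phi(z_h)^\top]$. Define $\Lambda^{\sf r}_{\pi,h}$ in the same way, with the real dynamics and the same features $\phi$. Set
$$\lambda_h=\sup_\pi\lambda_{\min}(\Lambda^{\sf s}_{\pi,h}),\qquad \lambda=\min_h\lambda_h\le 1/d .$$

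**Assumption 3 (Reachability).** $\lambda>0$.

In [W24], $\eta$ and $\lambda$ are called $\epsilon_{\rm sim}$ and $\lambda^\star_{\min}$. The learner is also given a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of functions from $\mathcal S\times\mathcal A$ to $[0,H]$, and we set $\mathcal F_{H+1}=\{0\}$. Let $\mathcal Tf_{h+1}=r_h+P_h^{\sf r}[\max_af_{h+1}(\cdot,a)]$.

**Assumption 4 (Bellman Completeness).** $\mathcal Tf_{h+1}\in\mathcal F_h$ for all $h$ and all $f_{h+1}\in\mathcal F_{h+1}$.

[W24] make all four assumptions. They assume in addition that $\mathcal M^{\sf real}$ has rank $d$ and that $\mathcal F$ is complete for the simulator.

**PAC Reinforcement Learning.** Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, the learner must output, with probability at least $1-\delta$, a policy $\widehat\pi$ with $V^{\widehat\pi}\ge V^\star-\epsilon$. It has the two oracles of [W24].

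**Oracle 1 (Regression).** Given $h$ and data $(z^i,y^i)_i$, return a minimizer of $\sum_i(f(z^i)-y^i)^2$ over $f\in\mathcal F_h$.

**Oracle 2 (Simulator Access).** Sample a trajectory of a given policy in $\mathcal M^{\sf sim}$, or return a policy that is optimal in $\mathcal M^{\sf sim}$ for a given reward.

## 4 Theoretical Results

Section 4.1 establishes what exploration transfer cannot do. Section 4.2 gives the main theorem, and Section 4.3 removes its dependence on reachability.

### 4.1 The Limits of Exploration Transfer

In exploration transfer, the way data is collected is decided before any real data is seen.

**Protocol 1 (Non-Adaptive Transfer).** Knowing $\mathcal M^{\sf sim}$ and $\mathcal F$ exactly, the learner chooses $T$ policies, possibly at random. It observes one real episode from each, and then outputs $\widehat\pi$.

The algorithm of [W24] has this form, apart from a final comparison of two candidate policies.

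A *hard family* consists of a simulator, a class $\mathcal F$, and finitely many real MDPs, each satisfying Assumptions 1–4. We also require that every real kernel has rank at most $d$, that $\mathcal F$ is complete for the simulator, and that $\log|\mathcal F|\le H^3\log(2dAH)$. The family *requires $T_0$ episodes* if every learner with $T\le T_0$ fails with probability at least $1/2$ on some member.

**Proposition 1.** *Let $A\ge16$, $H\ge2$ and $\eta\in(0,1)$. There is a hard family with $d=2$ and $\lambda=1/2$ that, under Protocol 1 with $\epsilon=\eta^{H-1}/2$, requires $\frac18(A/\eta)^{H-1}$ episodes.*

For any fixed $q\ge2$, this bound equals $\frac18(2\epsilon)^{-q}(A\eta^{q-1})^{H-1}$. A rate of $\epsilon^{-q}$ with a polynomial prefactor is therefore impossible at $\eta=(2/A)^{1/(q-1)}$. Taking $A=\lceil2(16H)^{q-1}\rceil$ shows that this remains true when $\eta\le\lambda/(8H)$.

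**Proposition 2.** *Let $4\le d\le A$, let $k\ge1$ be an integer, and put $\ell=\log(dAH/\eta)$. Suppose that $\eta\le2k\ell/H\le1/2$. There is a hard family with $\lambda\ge H\eta/(4dk\ell)$ that, under Protocol 1 with $\epsilon=\eta^k/2$, requires*
$$\frac1{32\epsilon^2}\Big(\frac{dAH\eta}{48k}\Big)^k\quad\text{episodes.}$$

To interpret this, take $d=4$, $A\le H$ and $k=\lceil\log^2H\rceil$, with $H$ large. For any $\lambda_0\in[1/A,1/8]$, let $\eta$ solve $\eta=16k\ell\lambda_0/H$. Then $\lambda\ge\lambda_0$ and $\eta=O(\lambda_0\log^3H/H)$. Yet $2^k/(32\epsilon^2)$ episodes are required, and $2^k$ is superpolynomial in $H$.

The last bound holds for adaptive learners as well.

**Proposition 3.** *Let $2\le d\le A$ and $3\epsilon\le\min\{\eta,1/4\}$. There is a hard family with $H=3$ and $\lambda=1/d$ that requires $dA/(216\epsilon^2)$ episodes.*

### 4.2 Exploration Policy Transfer at the Optimal Rate

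Our algorithm uses a subroutine $\mathrm{Design}(h,\zeta,\delta)$, given in Appendix C.1. It returns an estimate $\widehat\lambda_h$ of the reachability and a policy $p_h$. The step-$h$ covariance of $p_h$ has a large minimum eigenvalue, and it also covers the features of every other policy well on average.

**Algorithm 1 (Exploration Policy Transfer).**

1. Set $\zeta=\epsilon/(17H)$. For each $h\in[H]$, compute $(p_h,\widehat\lambda_h)=\mathrm{Design}(h,\zeta,\delta/(2H))$.
2. If $\min_h\widehat\lambda_h<33\zeta$, return an optimal policy of $\mathcal M^{\sf sim}$.
3. For $0\le t<H$, let $\pi^t_{\exp}$ follow $p_t$ at steps $1,\dots,t$ and act uniformly afterwards (so $\pi^0_{\exp}$ is uniform throughout). Let $\pi_{\exp}$ be the uniform mixture of these $H$ policies.
4. Collect $T$ real episodes with $\pi_{\exp}$.
5. Set $\widehat f_{H+1}=0$. For $h=H,\dots,1$, compute
$$\widehat f_h\in\arg\min_{f\in\mathcal F_h}\sum_{i=1}^T\Big(f(z_h^i)-r_h(z_h^i)-\max_a\widehat f_{h+1}(s^i_{h+1},a)\Big)^2 .$$
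6. Return the greedy policy of $\widehat f$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that*
$$\eta\le\min\Big\{\frac{\lambda}{8H},\ \frac{\sqrt\lambda}{20A}\Big\}.\tag{4.1}$$
*There is an absolute constant $c$ such that, if*
$$T\ge c\cdot\frac{dAH^5}{\epsilon^2}\log\frac{2H|\mathcal F|}{\delta},\tag{4.2}$$
*then Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. More generally, for every real $q\ge2$, the same conclusion holds if*
$$\eta\le\min\Big\{\frac{\lambda}{8H},\ \frac{\sqrt\lambda}{20A^{1/(q-1)}}\Big\}
\quad\text{and}\quad
T\ge64AH\Big(\frac{12\sqrt d\,H^2}{\epsilon}\Big)^q\log\frac{2H|\mathcal F|}{\delta}.\tag{4.3}$$
*The algorithm calls Oracle 1 at most $H$ times and Oracle 2 at most ${\rm poly}(d,H,\epsilon^{-1},\log\delta^{-1})$ times. It does not need to know $\eta$, $\lambda$ or $q$.*

The hypotheses of [W24, Theorem 1] imply those of Theorem 1. The explicit factor $A$ in (4.2) loses nothing in the comparison. If $A>H^2/\epsilon$, then (4.1) gives $2H^2\eta\le\epsilon$, and the simulator's optimal policy can be returned without real data. Otherwise (4.2) is $\widetilde O(dH^7/\epsilon^3)$, which is still below $\widetilde O(d^2H^{16}/\epsilon^8)$.

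**Sharpness.** By Proposition 3, the factor $dA/\epsilon^2$ is unavoidable. Under Protocol 1, Proposition 1 shows that the exponent $1/(q-1)$ in (4.3) is exact for every $q\ge2$. Now consider simulators with reachability at least $\lambda_0\le1/8$, where $1/\lambda_0\le A\le H$. Theorem 1 gives the rate $\epsilon^{-2}$ whenever $\eta\le\lambda_0/(20H)$, and Proposition 2 rules it out at $\eta=O(\lambda_0\log^3H/H)$. So the condition of [W24] is not necessary, and in this range the correct threshold is $\widetilde\Theta(\lambda_0/H)$.

**Why the Rate Improves.** The main step, Lemma B.2, shows that for every policy $\pi$ and every bounded $g\ge0$,
$$\mathbb E^{{\sf r},\pi}[g(z_h)]\le6\sqrt{dAH\;\mathbb E^{{\sf r},\pi_{\exp}}[g(z_h)^2]}.$$
The two terms of (4.1) have separate roles in its proof. The first ensures that the designed covariance survives an $H$-step roll-in under the real dynamics. After that, only a single transition has to be compared across the two environments. This is why $H$ and $A$ do not multiply in (4.1).

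### 4.3 Removing Reachability by Replanning

Condition (4.1) deteriorates if even one feature direction is hard to reach in simulation. The real dynamics may erase the simulated route to such a direction and open a different one. An explorer can recover by planning again from the state it has actually reached.

We say that the simulator has *resets* if Oracle 2 can be started from any state and step. The subroutine $\mathrm{Cover}(s,t,u)$ of Appendix C.2 returns a random policy. In simulation, this policy covers the step-$u$ states that are reachable from state $s$ at step $t$.

**Algorithm 2 (One Episode of the Replanning Explorer).**

1. Draw $h$ uniformly from $[H]$ and set $t=1$.
2. While $t\le h$:
   - With probability $1/2$ set $u=h$. Otherwise draw $u$ uniformly from $\{t,\dots,h\}$.
   - Call $\mathrm{Cover}(s_t,t,u)$ with fresh randomness, and follow its output at steps $t,\dots,u-1$.
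   - Act uniformly at step $u$, and set $t=u+1$.
3. Act uniformly for the rest of the episode.

No information passes between episodes, so this explorer obeys Protocol 1.

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold and that*
$$\eta\le\frac1{1000\,d^2AH^3}.\tag{4.4}$$
*Suppose also that either (i) the simulator has resets, or (ii) some $\lambda_0\in(0,\lambda]$ is known. Collect $T$ episodes with Algorithm 2, where $T$ satisfies (4.2), and run steps 5 and 6 of Algorithm 1. The output is $\epsilon$-optimal with probability at least $1-\delta$. Each episode uses ${\rm poly}(d,A,H)$ simulator calls in case (i), and ${\rm poly}(d,A,H,1/\lambda_0)$ in case (ii).*

With resets, Assumption 3 can thus be dropped. Without them, reachability affects only the amount of simulation. Proposition 2 with $k=\lceil\log^2(dAH)\rceil$ and $\eta=96k/(dAH)$ shows that the right side of (4.4) cannot be raised beyond $\widetilde O(1/(dAH))$.

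## 5 Discussion

Exploration designed in an inaccurate linear simulator, followed by ordinary regression, attains the optimal dependence on $d$, $A$ and $\epsilon$. Several questions remain open.

- We have not shown that the factor $H^5$ in (4.2), or the factor $\sqrt\lambda$ in (4.1), is optimal.
- Without reachability, the threshold for the rate $\epsilon^{-2}$ lies between $1/(d^2AH^3)$ and $1/(dAH)$, up to logarithms. What is its exact order?
- Propositions 1 and 2 concern non-adaptive learners. How much larger a gap can an adaptive learner tolerate with only a regression oracle?
- Our simulator is still linear. Does a similar contraction hold for simulators with weaker structure?

## A Technical Results

The three lemmas of this section are standard.

**Lemma A.1.** *From any starting state and step, the real and simulated trajectory laws of any policy are within $H\eta$ in total variation. In particular, an optimal policy of $\mathcal M^{\sf sim}$ is $2H^2\eta$-optimal in $\mathcal M^{\sf real}$.*

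*Proof.* Give the two runs the same policy randomness, and couple their transitions maximally while they agree. They separate with probability at most $\eta$ per step. Returns lie in $[0,H]$, so the two values of any policy differ by at most $H^2\eta$. ∎

**Lemma A.2.** *Let $P$ be a probability measure and $\nu$ a finite measure, with $P(E)\le\nu(E)+\xi$ for all $E$. Then $P=P'+P''$ for nonnegative measures such that $P'\le\nu$ and $P''$ has total mass at most $\xi$.*

*Proof.* Let $P''$ be the positive part of $P-\nu$, and let $P'=P\wedge\nu$. ∎

We say that $\pi_{\exp}$ has *$(D,q)$-coverage* if, for all $\pi$, all $h$ and all bounded $g\ge0$,
$$\mathbb E^{{\sf r},\pi}[g(z_h)]\le D\big(AH\,\mathbb E^{{\sf r},\pi_{\exp}}[g(z_h)^q]\big)^{1/q}.$$

**Lemma A.3.** *Suppose that Assumption 4 holds and that $\pi_{\exp}$ has $(D,q)$-coverage, with $q\ge2$. Given $T\ge64AH(2DH^2/\epsilon)^q\log(H|\mathcal F|/\delta)$ independent episodes of $\pi_{\exp}$, steps 5 and 6 of Algorithm 1 return an $\epsilon$-optimal policy with probability at least $1-\delta$.*

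*Proof.* Let $\iota=\log(H|\mathcal F|/\delta)$. Fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$, and put
$$Y=r_h(z_h)+\max_af'(s_{h+1},a),\qquad Z=(f(z_h)-Y)^2-(\mathcal Tf'(z_h)-Y)^2.$$
Under $\pi_{\exp}$ we have $\mathbb EZ=\mathbb E[(f-\mathcal Tf')(z_h)^2]$, $|Z|\le4H^2$ and $\mathbb EZ^2\le16H^2\,\mathbb EZ$. Apply Bernstein's inequality and a union bound over the at most $H|\mathcal F|$ triples $(h,f,f')$. With probability at least $1-\delta$, all the empirical means $\bar Z$ satisfy
$$\mathbb EZ-\bar Z\le\sqrt{\frac{32H^2\iota\,\mathbb EZ}{T}}+\frac{16H^2\iota}{3T}\le\frac{\mathbb EZ}2+\frac{22H^2\iota}T.$$

For $(f,f')=(\widehat f_h,\widehat f_{h+1})$, completeness gives $\bar Z\le0$. Hence $g_h=|\widehat f_h-\mathcal T\widehat f_{h+1}|$ satisfies $\mathbb Eg_h^2\le64H^2\iota/T$. Since $g_h\le H$, it follows that $\mathbb Eg_h^q\le64H^q\iota/T$.

For any $\pi$, telescoping gives
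$$\sum_h\mathbb E^{{\sf r},\pi}[(\mathcal T\widehat f_{h+1}-\widehat f_h)(z_h)]=V^\pi-\max_a\widehat f_1(s_1,a)+\sum_h\mathbb E^{{\sf r},\pi}\big[\max_a\widehat f_h(s_h,a)-\widehat f_h(z_h)\big].\tag{A.1}$$
The last sum is nonnegative, and it vanishes for the greedy policy $\widehat\pi$. Subtracting the identities for an optimal policy $\pi^\star$ and for $\widehat\pi$, we obtain
$$V^\star-V^{\widehat\pi}\le\sum_h\big(\mathbb E^{{\sf r},\pi^\star}g_h+\mathbb E^{{\sf r},\widehat\pi}g_h\big)\le2DH^2\Big(\frac{64AH\iota}T\Big)^{1/q}\le\epsilon.\qquad∎$$

## B Proof of Main Results

### B.1 Coverage of Transferred Policies in real

Call a policy $p$ a *good design at step $t$* if there is a matrix $G\succ0$ with
$$\Lambda^{\sf s}_{p,t}\succeq\tfrac12G+\tfrac{3\lambda}{16}I
\qquad\text{and}\qquad
\sup_\pi{\rm tr}(G^{-1}\Lambda^{\sf s}_{\pi,t})\le3d.\tag{B.1}$$

**Lemma B.1.** *Let $p$ be a good design at step $t$, and suppose that $\eta\le\lambda/(8H)$. Put $\Lambda=\Lambda^{\sf r}_{p,t}$ and $\xi=5\eta/\sqrt\lambda$. Then:*

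1. *$\mathbb E^{{\sf r},\pi}\|\phi(z_t)\|^2_{\Lambda^{-1}}\le8d$ for every $\pi$.*
2. *For every $z$, every $q\ge2$ and every bounded $f:\mathcal S\to[0,\infty)$,*
$$P_t^{\sf r}f(z)\le\|\phi(z)\|_{\Lambda^{-1}}\big(\mathbb E^{{\sf r},p}[f(s_{t+1})^q]\big)^{1/q}+\xi^{1-1/q}\big(P_t^{\sf r}[f^q](z)\big)^{1/q}.$$

*Proof.* For a unit vector $v$, the function $(v^\top\phi)^2$ takes values in $[0,1]$. Lemma A.1 therefore gives
$$\Lambda\succeq\Lambda^{\sf s}_{p,t}-H\eta I\succeq\tfrac12G+\tfrac\lambda{16}I.$$
In particular, $\|\phi(z)\|^2_{\Lambda^{-1}}\le16/\lambda$ for all $z$. By Lemma A.1 again,
$$\mathbb E^{{\sf r},\pi}\|\phi(z_t)\|^2_{\Lambda^{-1}}\le2\,{\rm tr}(G^{-1}\Lambda^{\sf s}_{\pi,t})+\frac{16H\eta}\lambda\le6d+2.$$
This proves part 1.

For part 2, let $\rho$ be the *real* law of $z_t$ under $p$, and let $z'\sim\rho$. Fix $z$ and define $w(z')=\phi(z)^\top\Lambda^{-1}\phi(z')$. Since $\Lambda=\mathbb E_\rho[\phi\phi^\top]$,
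$$\mathbb E_\rho[w(z')\phi(z')]=\phi(z),\qquad\mathbb E_\rho[w^2]=\|\phi(z)\|_{\Lambda^{-1}}^2\le16/\lambda.$$
Let $w_+=\max\{w,0\}$, and define the measure $\nu(E)=\mathbb E_\rho[w_+(z')P_t^{\sf r}(E\mid z')]$. By Assumption 1 and the linearity of the simulator, for every $E$,
$$
\begin{aligned}
P_t^{\sf r}(E\mid z)&\le\eta+P_t^{\sf s}(E\mid z)=\eta+\mathbb E_\rho[w(z')P_t^{\sf s}(E\mid z')]\\
&\le\eta+\mathbb E_\rho\big[w_+(z')\big(P_t^{\sf r}(E\mid z')+\eta\big)\big]\\
&\le\nu(E)+\eta\big(1+4/\sqrt\lambda\big)\le\nu(E)+\xi.
\end{aligned}
$$

Split $P_t^{\sf r}(\cdot\mid z)=P'+P''$ as in Lemma A.2. For the first part, the Cauchy–Schwarz and Jensen inequalities give
$$\int f\,{\rm d}P'\le\mathbb E_\rho[w_+\,P_t^{\sf r}f]\le\|\phi(z)\|_{\Lambda^{-1}}\big(\mathbb E_\rho[(P_t^{\sf r}f)^2]\big)^{1/2}\le\|\phi(z)\|_{\Lambda^{-1}}\big(\mathbb E^{{\sf r},p}[f(s_{t+1})^q]\big)^{1/q}.$$
The measure $P''$ has mass at most $\xi$ and is dominated by $P_t^{\sf r}(\cdot\mid z)$. Hölder's inequality then gives $\int f\,{\rm d}P''\le\xi^{1-1/q}(P_t^{\sf r}[f^q](z))^{1/q}$. ∎

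**Lemma B.2.** *Suppose that each $p_t$ is a good design at step $t$, and that $\eta$ satisfies the condition in (4.3). Then the policy $\pi_{\exp}$ of Algorithm 1 has $(6\sqrt d,q)$-coverage.*

*Proof.* Fix $\pi$, $h$ and $g$. For $t\le h$, let $U_t(s)$ be the real expectation of $g(z_h)^q$ when $s_t=s$ and all actions from step $t$ on are uniform. Put
$$x_t=\mathbb E^{{\sf r},\pi}[U_t(s_t)^{1/q}],\qquad m=\big(H\,\mathbb E^{{\sf r},\pi_{\exp}}[g(z_h)^q]\big)^{1/q}.$$
Each $\pi^t_{\exp}$ has weight $1/H$ in $\pi_{\exp}$. Taking $t=0$ gives $x_1\le m$. For $1\le t<h$ it gives
$$\mathbb E^{{\sf r},p_t}[U_{t+1}(s_{t+1})]=\mathbb E^{{\sf r},\pi^t_{\exp}}[g(z_h)^q]\le m^q.$$
Moreover, $P_t^{\sf r}U_{t+1}(s,a)\le A\,U_t(s)$, because $U_t(s)$ is the average of the left side over actions.

Apply part 2 of Lemma B.1 to $f=U_{t+1}^{1/q}$, and average over $z_t$ under $\pi$ using part 1. This yields
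$$x_{t+1}\le\sqrt{8d}\,m+(A\xi^{q-1})^{1/q}\,x_t.$$
Condition (4.3) gives $\xi\le\frac14A^{-1/(q-1)}$. So the coefficient of $x_t$ is at most $4^{-(q-1)/q}\le1/2$, and by induction $x_h\le2\sqrt{8d}\,m\le6\sqrt d\,m$.

Finally, $g(s,a)^q\le A\,U_h(s)$. Therefore $\mathbb E^{{\sf r},\pi}[g(z_h)]\le A^{1/q}x_h\le6\sqrt d\,A^{1/q}m$. ∎

### B.2 Proof of Theorem 1

It suffices to prove the statement for general $q$. With probability at least $1-\delta/2$, Lemma C.1 holds for all $H$ calls to Design. On this event,
$$\lambda/2-\zeta\le\min_h\widehat\lambda_h\le\lambda+\zeta.$$

If the algorithm stops at step 2, then $\lambda<68\zeta$. Hence $2H^2\eta\le H\lambda/4<17H\zeta=\epsilon$, and the output is $\epsilon$-optimal by Lemma A.1.

Otherwise $\lambda\ge32\zeta$, so every $p_t$ is a good design by Lemma C.1. Condition on the designs. Lemma B.2 gives $(6\sqrt d,q)$-coverage, and Lemma A.3 with confidence $\delta/2$ gives the claim. The number of simulator calls is bounded in Lemma C.1. ∎

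### B.3 Proof of Theorem 2

We show that Algorithm 2 has $(\sqrt{192d},2)$-coverage. Its episodes are independent and identically distributed, so the theorem then follows from Lemmas A.3 and C.2.

Run Cover with $\alpha=1/(3000d^3AH^2)$. Fix a starting state $s$ and step $t$, and let $\sigma_u$ be the mixture policy given by $\mathrm{Cover}(s,t,u)$. Expectations below start from $s_t=s$. By Lemmas C.2 and A.1, for all $\pi$ and all $f:\mathcal S\to[0,1]$,
$$\mathbb E^{{\sf r},\pi}f(s_u)\le6d\,\mathbb E^{{\sf r},\sigma_u}f(s_u)+\xi,\qquad
\xi:=7dH\eta+7d^2\alpha\le\frac1{96dAH^2}.\tag{B.2}$$

Fix $h$ and a bounded $g\ge0$. Define $V_h(s)=\max_ag(s,a)$, and $V_t(s)=\max_aP_t^{\sf r}V_{t+1}(s,a)$ for $t<h$. Let $W_t(s)$ be the real expectation of $g(z_h)^2$ when the loop of Algorithm 2, with target step $h$, is entered at $(s,t)$. We prove by backward induction on $t$ that
$$V_t(s)^2\le C\,W_t(s)\quad\text{for all }s,\qquad C=192dA.\tag{B.3}$$
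This suffices, because $\mathbb E^{{\sf r},\pi}g(z_h)\le V_1(s_1)$ and Algorithm 2 draws the target $h$ with probability $1/H$.

**Truncating the value.** Let $v=V_t(s)$, which we may assume is positive, and let $\tau=48dAHv$. Define $f_h=V_h\mathbb 1\{V_h\le\tau\}$ and, for $t\le u<h$,
$$f_u(x)=\mathbb 1\{V_u(x)\le\tau\}\,\max_aP_u^{\sf r}\big[V_{u+1}\mathbb 1\{V_{u+1}>\tau\}\big](x,a).$$
All these functions take values in $[0,\tau]$.

Let $\pi$ attain the maxima in the definition of $V$, and put $y_u=\mathbb E^{{\sf r},\pi}[V_u(s_u)\mathbb 1\{V_u(s_u)\le\tau\}]$. Then $y_t=v$ and $y_h=\mathbb E^{{\sf r},\pi}f_h(s_h)$. Splitting $V_{u+1}$ at the level $\tau$ gives $y_u\le\mathbb E^{{\sf r},\pi}f_u(s_u)+y_{u+1}$. Hence
$$v\le\sum_{u=t}^h\mathbb E^{{\sf r},\pi}f_u(s_u).$$

**Changing the policy.** For $u<h$, apply (B.2) to $f_u/\tau$. For $u=h$, use (B.2) and Lemma A.2 to split the law of $s_h$ under $\pi$. Then apply Cauchy–Schwarz to the dominated part, whose mass is at most one. The additive errors total at most $H\xi\tau\le v/2$, so
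$$\frac v2\le\big(6d\,\mathbb E^{{\sf r},\sigma_h}[f_h(s_h)^2]\big)^{1/2}+6d\sum_{u=t}^{h-1}\mathbb E^{{\sf r},\sigma_u}f_u(s_u).$$
One of the two terms on the right is at least $v/4$.

Suppose it is the first, as it must be when $t=h$. The loop picks $u=h$ with probability at least $1/2$ and acts uniformly at step $h$. Thus
$$W_t(s)\ge\frac1{2A}\,\mathbb E^{{\sf r},\sigma_h}[V_h(s_h)^2]\ge\frac{v^2}{192dA}.$$

Suppose it is the second. The loop picks each $u<h$ with probability at least $1/(2H)$, acts uniformly at step $u$, and starts again. By the induction hypothesis,
$$\max_aP_u^{\sf r}W_{u+1}(x,a)\ge C^{-1}\max_aP_u^{\sf r}[V_{u+1}^2](x,a)\ge C^{-1}\tau f_u(x).$$
Therefore
$$W_t(s)\ge\frac{\tau}{2HAC}\sum_{u=t}^{h-1}\mathbb E^{{\sf r},\sigma_u}f_u(s_u)\ge\frac{48dAHv}{2HAC}\cdot\frac v{24d}=\frac{v^2}C.$$
This proves (B.3). ∎

## C Learning in sim

### C.1 Learning a Good Design

**Lemma C.1.** *For $\zeta\in(0,1)$, there is a procedure $\mathrm{Design}(h,\zeta,\delta)$ that calls Oracle 2 at most ${\rm poly}(d,\zeta^{-1},\log\delta^{-1})$ times and returns $(p_h,\widehat\lambda_h)$. With probability at least $1-\delta$,*

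1. *$\lambda_h/2-\zeta\le\widehat\lambda_h\le\lambda_h+\zeta$;*
2. *if $\zeta\le\lambda/32$, then $p_h$ is a good design at step $h$.*

*Proof.* Write $\Lambda_\pi=\Lambda^{\sf s}_{\pi,h}$. Whenever the procedure obtains a policy $\pi$, it forms an empirical covariance $\widehat\Lambda_\pi$ from fresh trajectories. Note that $0\preceq\widehat\Lambda_\pi\preceq I$. By Hoeffding's inequality applied to each entry, polynomially many trajectories ensure that $\|\widehat\Lambda_\pi-\Lambda_\pi\|_{\rm op}\le\zeta$ for all these estimates, with probability at least $1-\delta$. We work on this event.

**Phase 1: minimum eigenvalue.** Let $K=\lceil2\log(2d)/\zeta\rceil$ and $\Sigma_0=0$. For $k=1,\dots,K$, set $X_k=e^{-\Sigma_{k-1}}/{\rm tr}\,e^{-\Sigma_{k-1}}$. Let $\pi_k$ be optimal for the step-$h$ reward $\phi^\top X_k\phi$, and put $\Sigma_k=\Sigma_{k-1}+\widehat\Lambda_{\pi_k}$.

Since $X_k\succeq0$ has trace one, ${\rm tr}(X_k\widehat\Lambda_{\pi_k})\ge\lambda_h-\zeta$. The Golden–Thompson inequality ${\rm tr}\,e^{X+Y}\le{\rm tr}(e^Xe^Y)$ for symmetric matrices, together with $e^{-x}\le1-x/2$ on $[0,1]$, gives
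$${\rm tr}\,e^{-\Sigma_k}\le e^{-(\lambda_h-\zeta)/2}\,{\rm tr}\,e^{-\Sigma_{k-1}}.$$
Hence
$$\widehat\lambda_h:=\frac{\lambda_{\min}(\Sigma_K)}K\ge\frac{\lambda_h-\zeta}2-\frac{\log d}K\ge\frac{\lambda_h}2-\zeta.$$
The uniform mixture $p'$ of the $\pi_k$ satisfies $\|\Lambda_{p'}-\Sigma_K/K\|_{\rm op}\le\zeta$. This completes part 1, and it shows that $\Lambda_{p'}\succeq(\lambda/2-2\zeta)I$.

**Phase 2: average coverage.** Maintain a mixture $p''$, initially any policy, and the corresponding mixture $\Sigma$ of estimated covariances. In each round, put $G=\Sigma+\zeta I$ and let $\pi$ be optimal for the step-$h$ reward $\zeta\phi^\top G^{-1}\phi$. Stop if ${\rm tr}(G^{-1}\widehat\Lambda_\pi)\le2d$. Otherwise mix $\pi$ into $p''$ with weight $\gamma=1/(4d)$.

After an update, the new matrix dominates $(1-\gamma)G+\gamma\widehat\Lambda_\pi$. Since $\det(I+X)\ge1+{\rm tr}X$ for $X\succeq0$, the determinant grows by a factor of at least $(1-\gamma)^d(1+2\gamma d)\ge9/8$. It always lies in $[\zeta^d,2^d]$, so there are at most $9d\log(2/\zeta)$ updates. At termination, every policy $\pi'$ satisfies
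$${\rm tr}(G^{-1}\Lambda_{\pi'})\le{\rm tr}(G^{-1}\Lambda_\pi)\le2d+\zeta\,{\rm tr}\,G^{-1}\le3d.$$
Also, $\Lambda_{p''}\succeq G-2\zeta I$.

Return the equal mixture $p_h$ of $p'$ and $p''$. It satisfies $\Lambda_{p_h}\succeq\frac12G+(\lambda/4-2\zeta)I$, which gives (B.1) when $\zeta\le\lambda/32$. ∎

### C.2 Covering from an Arbitrary State

**Lemma C.2.** *Let $0<\alpha\le1/\sqrt d$ and $t\le u$. In either case of Theorem 2, there is a procedure $\mathrm{Cover}(s,t,u)$ that returns a random policy $\sigma$ such that, for all $\pi$ and all $f:\mathcal S\to[0,1]$,*
$$\mathbb E^{{\sf s},\pi}[f(s_u)\mid s_t=s]\le6d\,\mathbb E^{{\sf s},\sigma}[f(s_u)\mid s_t=s]+7d^2\alpha.$$
*The right side averages over the randomness of the procedure. It makes ${\rm poly}(d,H,1/\alpha)$ simulator calls in case (i), and ${\rm poly}(d,H,1/\alpha,1/\lambda_0)$ in case (ii).*

*Proof.* The case $u=t$ is trivial. For $u>t$, let $b_\pi=\mathbb E^{{\sf s},\pi}[\phi(z_{u-1})\mid s_t=s]$.

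**An approximate planner.** We first construct a routine that takes $y\ne0$ and returns a policy $\sigma$ and a vector $\widehat b$ with
$$y^\top b_\sigma\ge\sup_\pi y^\top b_\pi-\alpha\|y\|_2,\qquad\|\widehat b-b_\sigma\|_2\le\alpha.\tag{C.1}$$
In case (i), optimize the step-$(u-1)$ reward $(1+y^\top\phi/\|y\|_2)/2$ from $(s,t)$, and estimate $b_\sigma$ by rollouts.

In case (ii), first run Design with $\zeta=\lambda_0/32$ at each step $j$. This gives policies with $\Lambda^{\sf s}_{p_j,j}\succeq\frac{3\lambda_0}{16}I$. For a fixed $F:\mathcal S\to[-1,1]$, write $P_j^{\sf s}F=\phi^\top\omega$. Ordinary least squares on $n$ fresh transitions $(z^i,s^i)$ of $p_j$ at step $j$ has error
$$\widehat\omega-\omega=\widehat\Lambda^{-1}\cdot\frac1n\sum_{i=1}^n\phi(z^i)\big(F(s^i)-P_j^{\sf s}F(z^i)\big),$$
where $\widehat\Lambda$ is their empirical covariance. The summands are bounded and have mean zero. By Hoeffding's inequality, a polynomial $n$ ensures with high probability that $\widehat\Lambda\succeq\frac{\lambda_0}{16}I$ and $\|\widehat\omega-\omega\|_2\le\alpha/(2H\sqrt d)$. We can therefore estimate $P_j^{\sf s}F$ to this accuracy uniformly over $z$.

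Run backward value iteration from $y^\top\phi/\|y\|_2$ with such estimates, clipped to $[-1,1]$. By the identity (A.1) in the simulator, the greedy policy $\sigma$ is $\alpha$-optimal from every state. Backward evaluation of $\sigma$ on each coordinate of $\phi$ has error at most $\alpha/\sqrt d$. This gives (C.1).

In both cases, choose the sample sizes so that all the calls below succeed together with probability at least $1-\alpha$.

**A spanner.** Start with the matrix $B=\alpha\sqrt d\,I$. In each round, let $y_1^\top,\dots,y_d^\top$ be the rows of $B^{-1}$. The *candidates* are the $d$ vectors $\alpha\sqrt d\,e_j$ and the $2d$ vectors $\widehat b$ returned by the planner on the inputs $\pm y_i$. If $|y_i^\top x|>2$ for some $i$ and some candidate $x$, replace column $i$ of $B$ by $x$. Otherwise stop.

Each replacement more than doubles $|\det B|$, and all columns have norm at most $2$. So there are at most $d\log_2(2/\alpha)$ replacements. If a failed planner call causes this count to be exceeded, halt and return any policy.

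At termination, the candidates $\alpha\sqrt d\,e_j$ show that $\|y_i\|_2\le2/\alpha$. Then (C.1) gives $|y_i^\top b_\pi|\le2+2\alpha\|y_i\|_2\le6$ for every $\pi$.

Let $\sigma_i$ be the policy that produced column $B_i$, or any policy if that column is one of the vectors $\alpha\sqrt d\,e_j$. Let $\omega=\int f\,{\rm d}\mu_{u-1}$. Then $\|\omega\|_2\le\sqrt d$, and $\omega^\top b_\pi=\mathbb E^{{\sf s},\pi}[f(s_u)\mid s_t=s]\ge0$ for every $\pi$. For either kind of column, $|\omega^\top B_i|\le\omega^\top b_{\sigma_i}+\alpha d$. Therefore
$$\omega^\top b_\pi=\sum_i(y_i^\top b_\pi)\,\omega^\top B_i\le6\sum_i\omega^\top b_{\sigma_i}+6d^2\alpha.$$
Return $\sigma_i$ for a uniformly random $i$. Since $\omega^\top b_\pi\le1$, the failure event adds at most $\alpha$ after taking expectations. ∎

## D Lower Bound Proofs

In each construction, rewards occur only at step $H$. For a family of $n$ real MDPs, let $\mathcal F_h$ consist of the images of $\mathcal F_{h+1}$ under the Bellman operators of these MDPs and of the simulator. This class takes values in $[0,1]$ and is complete for all $n+1$ models. It satisfies $\log|\mathcal F|\le H^2\log(n+1)$, which is at most $H^3\log(2dAH)$ in every case below.

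### D.1 A Noisy Combination Lock

A family $\{\mathcal M_\theta:\theta\in[N]^k\}$ with returns in $[0,1]$ is a *lock* if its episodes consist of stages $0,\dots,k$ with the following properties.

- Stage 0 does not depend on $\theta$. Under every policy, it ends in an *escape* with probability at most $(\eta/N)^k$.
- The coordinate $\theta_j$ affects only the outcome of *guesses* made in stage $j$. A guess is an element of $[N]$. The guess $\theta_j$ *passes* with probability $\eta$, and otherwise behaves like a wrong guess. Wrong guesses never pass.
- Without an escape, the agent makes at most one guess per stage, and it can guess in stage $j$ only after passing stages $1,\dots,j-1$. Its return is then $1$ if it passes all $k$ stages, and $0$ otherwise.
- In each $\mathcal M_\theta$, some policy has value at least $\eta^k$.

**Lemma D.1.** *Under Protocol 1 with $\epsilon=\eta^k/2$, a lock with $N\ge16$ requires $\frac18(N/\eta)^k$ episodes.*

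*Proof.* Draw $\theta$ uniformly. The $T$ policies are independent of $\theta$, and an episode reveals nothing about $\theta_j$ before its first guess in stage $j$. So each episode avoids an escape and passes all stages with probability at most $(\eta/N)^k$. Including escapes, it contains a pass in stage $k$ with probability at most $2(\eta/N)^k$.

Let $\mathcal M'_\theta$ be the MDP in which guesses in stage $k$ never pass. It does not depend on $\theta_k$. Couple the learner's runs on $\mathcal M_\theta$ and $\mathcal M'_\theta$ so that they agree unless a pass in stage $k$ occurs. If $T\le\frac18(N/\eta)^k$, their outputs $\widehat\pi$ and $\widehat\pi'$ differ with probability at most $1/4$.

The coordinate $\theta_k$ is independent of $(\widehat\pi',\theta_1,\dots,\theta_{k-1})$. So the expected value of $\widehat\pi'$ in $\mathcal M_\theta$ is at most $\eta^k/N+(\eta/N)^k\le2\eta^k/N$. By Markov's inequality, this value reaches $\eta^k/2$ with probability at most $4/N\le1/4$. An $\epsilon$-optimal policy has value at least $\eta^k/2$. Hence $\widehat\pi$ is $\epsilon$-optimal with probability at most $1/2$, on average over $\theta$. ∎

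### D.2 Proof of Proposition 1

There are two states, $\sf gate$ (the initial state) and $\sf out$. The reward is $1$ at $\sf gate$ at step $H$. In the simulator, every transition leads to $\sf out$. Give action 1 the feature $e_1$ and all other actions the feature $e_2$, and take $\mu_h=(\delta_{\sf out},\delta_{\sf out})$. Then $\lambda=1/2$.

For $\theta\in[A]^{H-1}$, the MDP $\mathcal M_\theta$ differs from the simulator in one way. At each step $h<H$, action $\theta_h$ at $\sf gate$ stays at $\sf gate$ with probability $\eta$. This is a lock with $N=A$, $k=H-1$ and an empty stage 0, so Lemma D.1 applies. ∎

### D.3 Proof of Proposition 2

A reservoir state makes every feature reachable in simulation, but it drains under the real dynamics. Each guess includes a choice of time, through a waiting device similar to that of Domingues et al. (2021).

**Parameters.** Let $\beta=2k\ell/H$, so that $\eta\le\beta\le1/2$. From $H\ge4k\ell$ and $\ell\ge\log(32H)$ we get $\ell\ge6$ and $H\ge24k$. Put $m=d-3$, $L=\lfloor H/(4k)\rfloor$ and $N=m(A-1)L$. Then
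$$\max\{16,\ dAH/(48k)\}\le N\le dAH.$$
Divide the last $k(L+1)$ of the steps $1,\dots,H-1$ into stages $1,\dots,k$, each of length $L+1$. The earlier steps, of which there are at least $H/2$, form stage 0.

**The simulator.** The states are $\sf res$ (the initial state), $\sf out$, $\sf hold$, $\sf gate$ and $c_1,\dots,c_m$. The reward is $1$ at $\sf gate$ at step $H$. Each feature is one of the basis vectors $e_{\sf res},e_{\sf out},e_{\sf hold},e_1,\dots,e_m$ of $\mathbb R^d$.

- At $\sf res$, each of the $d$ features belongs to some action.
- At $\sf gate$, the features of the actions are exactly $e_1,\dots,e_m$.
- At $c_i$, action 1 has feature $e_i$, and the other actions have feature $e_{\sf out}$.
- At $\sf hold$ all actions have feature $e_{\sf hold}$, and at $\sf out$ all have feature $e_{\sf out}$.

The feature determines the next state:

| Feature | Simulated next state |
|---|---|
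| $e_{\sf res}$ | $\sf res$ with probability $1-\beta$, otherwise $\sf out$ |
| $e_{\sf out}$ | $\sf res$ with probability $\eta$, otherwise $\sf out$ |
| $e_{\sf hold}$ | $\sf gate$ at the last step of a stage, otherwise $\sf hold$ |
| $e_i$ | $\sf out$ at the last step of a stage, otherwise $c_i$ |

Assumption 2 holds by construction. Consider the policy that always selects $e_{\sf res}$ at $\sf res$. Its probability $x_h$ of being at $\sf res$ satisfies $x_1=1$ and $x_{h+1}=(1-\beta-\eta)x_h+\eta$. So $x_h\ge\eta/(\eta+\beta)\ge\eta/(2\beta)$ for all $h$. Selecting a uniformly random feature at $\sf res$ at step $h$ shows that
$$\lambda\ge\frac\eta{2d\beta}=\frac{H\eta}{4dk\ell}.$$

**The real MDPs.** A guess in stage $j$ is a triple $(i,a,h)$. It means playing action $a\ne1$ at $c_i$ at step $h$, where $h$ is one of the last $L$ steps of the stage. There are $N$ such triples.

In $\mathcal M_\theta$, every pair with feature $e_{\sf out}$ moves to $\sf out$ with certainty, except at the guesses $\theta_1,\dots,\theta_k$. These move as $e_{\sf hold}$ does with probability $\eta$, which is a pass, and move to $\sf out$ otherwise. All other transitions are as in the simulator. Assumption 1 holds. At each step every real transition is a mixture of $d$ fixed distributions, so each real kernel has rank at most $d$.

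**The family is a lock.** An escape is the event of being at $\sf res$ when stage 1 begins. The real dynamics never return to $\sf res$, so an escape has probability at most
$$e^{-\beta H/2}=\Big(\frac\eta{dAH}\Big)^k\le\Big(\frac\eta N\Big)^k.$$
Without an escape, each of the stages $1,\dots,k$ begins at $\sf gate$ or at the absorbing state $\sf out$. From $\sf gate$, the agent enters some $c_i$ and makes at most one guess. It is back at $\sf gate$ after the stage exactly when that guess passes. The policy that selects $e_{\sf hold}$ at step 1 and then guesses correctly has value $\eta^k$.

Lemma D.1 now shows that the family requires $\frac18(N/\eta)^k=(N\eta)^k/(32\epsilon^2)$ episodes, and $N\ge dAH/(48k)$ gives the claim. ∎

### D.4 Proof of Proposition 3

Let $\mathcal S=[d]$, $s_1=1$ and $\phi(s,a)=e_{\min\{a,d\}}$. In the simulator, feature $e_i$ leads to state $i$ at step 1. At later steps, every feature leads to a uniformly random state in $\{1,2\}$. The reward is $1$ at state 1 at step 3. Every feature is available at every state, so $\lambda=1/d$.

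For each of the $dA$ pairs $z$, let $\mathcal M_z$ differ from the simulator only in that $z$, played at step 2, leads to state 1 with probability $1/2+3\epsilon$ and to state 2 otherwise. A policy that is $\epsilon$-optimal in $\mathcal M_z$ plays $z$ at step 2 with probability at least $2/3$. So no policy is $\epsilon$-optimal in two members of the family.

Let $T_z$ be the expected number of times the learner plays $z$ at step 2 when its episodes come from the simulator. The KL divergence from ${\rm Ber}(1/2)$ to ${\rm Ber}(1/2+3\epsilon)$ is at most $27\epsilon^2$. By the chain rule, the divergence from the law of the learner's run on the simulator to its law on $\mathcal M_z$ is at most $27\epsilon^2T_z$. Since $\sum_zT_z\le T$, the inequalities of Pinsker and Jensen bound the success probability, averaged over $z$, by
$$\frac1{dA}+\sqrt{\frac{27\epsilon^2T}{2dA}}.$$
This is at most $1/2$ when $T\le dA/(216\epsilon^2)$. ∎
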